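# WHICH FUNCTIONS ARE CONDITIONAL $L_1$-MEDIANS? SHARP DINI CONDITIONS (EUCLIDEAN CASE)

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $m(\mu)$ be the Euclidean $L_1$-median of a probability measure $\mu$ on $\mathbb R^d$ ($d\ge2$) which is not carried by a line. If a family $(\mu_x,\ x\in[0,1]^p)$ of such measures is Hölder of order $\beta\in]0,1]$ for the bounded Lipschitz metric, then $x\mapsto m(\mu_x)$ is Hölder of order $\beta/2$. We study the converse. All functions with a given concave modulus of continuity $\omega$ are obtained in this way if and only if the sequence $2^{n\beta/2}\omega(2^{-n})$ is square summable (when $\beta<1$) or summable (when $\beta=1$). For functions with values in a line, the conditions become boundedness and square summability. We also prove that the median can cover a set of positive volume if and only if $\beta d<2p$. In particular, along a Lipschitz path of such measures it may trace a curve of dimension 2, but never a Peano curve.

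**AMS 2020 subject classification:** 62G08; 60B10; 26A16; 28A78.

**Key-words and phrases:** $L_1$-median, conditional law, BL-metric, Dini condition, Hausdorff measure.

## 1 Introduction

### 1.1 The $L_1$-median. Aim of the paper

In Weber's location problem [12], a warehouse is placed where its total distance to the customers is least. If the customers are distributed according to a probability measure $\mu$ on $\mathbb R^d$, the solutions form the set of $L_1$-medians

$$\mathcal M(\mu)=\operatorname{Argmin}\varphi_\mu,\qquad \varphi_\mu(\alpha)=\int(\|y-\alpha\|-\|y\|)\,\mu(dy).$$

Suppose now that the population drifts at a bounded rate. Which paths can the warehouse follow? In statistical terms, $\mu_x$ is the law of $Y$ given $X=x$, and we ask which regression functions $x\mapsto m(\mu_x)$ are compatible with a prescribed regularity of $x\mapsto\mu_x$.

We work with the Euclidean norm. The set $\mathcal M(\mu)$ is then a single point $m(\mu)$ whenever $\mu$ is not carried by a line (Kemperman [7], Milasevic-Ducharme [9]), and this point is weakly continuous in $\mu$ [7]. Under a slightly stronger hypothesis, Cadre [1] showed that $m$ is Hölder of order $1/2$ for the BL-metric. A modulus of continuity $M$ for $x\mapsto\mu_x$ thus gives the modulus $M^{1/2}$ for the conditional median, and this square root appears in his rate of estimation. The estimate rests on the quadratic growth of $\varphi_\mu$, for which see also Minsker-Strawn [10]. Hölder conditions on the conditional law, in Wasserstein metrics, are likewise used by Cardot et al. [2], Dombry et al. [3] and Im-Kurisu [5]. These works go from the law to the regression function. To our knowledge, the opposite direction has not been considered.

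Our first purpose is to refine the Hölder estimate. The order $1/2$ can be reached in at most one direction at each scale, and a square Dini condition holds in the other directions. Our second purpose is to determine exactly the moduli of continuity for which every function is a conditional median. There are three different thresholds, depending on whether the function takes its values in a line and on whether the conditional law is required to be Lipschitz.

Section 1.2 contains the definitions. The results are in Section 2 and their proofs in Section 3.

### 1.2 Notation and hypotheses

Throughout, $d\ge2$, $p\ge1$, $\beta\in]0,1]$ and $\mathcal C=[0,1]^p$. The Euclidean norms of $\mathbb R^d$ and $\mathbb R^p$ are $\|.\|$ and $|.|$, closed balls are written $B(a,r)$, and $|I|$ is the Lebesgue measure of $I\subset\mathbb R$. The letters $c,C$ denote positive constants which may change between occurrences.

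The set $\mathcal P_d$ of probability measures on $\mathbb R^d$ carries the BL-metric

$$\pi(\mu,\nu)=\sup\Big\{\int f\,d(\mu-\nu):\ \operatorname{Lip}f+\sup|f|\le1\Big\}.$$

Let $\mathcal P_d^*$ be the set of those which are not carried by a line. For $\mu\in\mathcal P_d^*$, writing $z=y-m(\mu)$, we put

$$\sigma(\mu)=\min_{\|e\|=1}\int\frac{\|z\|^2-\langle z,e\rangle^2}{(1+\|z\|)^3}\,\mu(dy)\in\,]0,1].$$

*A function $g:\mathcal C\to\mathbb R^d$ is a $\beta$-median function if there are $\mu_x\in\mathcal P_d^*$ and $L<\infty$ such that, for all $x,x'\in\mathcal C$,*

$$g(x)=m(\mu_x),\qquad \pi(\mu_x,\mu_{x'})\le L|x-x'|^\beta.\tag{1.1}$$

A *modulus* is a continuous, concave, nondecreasing function $\omega\not\equiv0$ on $[0,\infty[$ with $\omega(0)=0$. We say that $g$ *has modulus* $\omega$ if $\|g(x)-g(x')\|\le C\omega(|x-x'|)$ for some $C$. For $n\ge0$ we set

$$\omega_n=\omega(2^{-n}),\qquad \eta_n=2^{n\beta/2}\omega_n .$$

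**Remark 1.1** The measures $\mu_x$ constructed below have full support and give no mass to the unit sphere centred at $g(x)$. They therefore satisfy assumption (A1) of [1]. They also satisfy (1.1) for the Wasserstein metric $W_1\ge\pi$. Hence the results of Section 2.2 are unchanged if $\pi$ is replaced by $W_1$ in the definition.

## 2 The results

### 2.1 Transverse displacements of the $L_1$-median

For $\mu\in\mathcal P_d^*$ and $\varepsilon>0$, let $Z(\mu,\varepsilon)$ be the union of the sets $\mathcal M(\nu)$ over all $\nu\in\mathcal P_d$ with $\pi(\mu,\nu)\le\varepsilon$. We measure its flatness, in the manner of Jones [6], by

$$w(\mu,\varepsilon)=\inf_{\ell}\ \sup_{a\in Z(\mu,\varepsilon)}\operatorname{dist}(a,\ell),$$

where $\ell$ runs over the lines through $m(\mu)$.

**Theorem 2.1** *Let $\mu\in\mathcal P_d^*$ and $\sigma=\sigma(\mu)$. Then:*

*i) $Z(\mu,\varepsilon)\subset B\big(m(\mu),\sqrt{6\varepsilon/\sigma}\big)$ for $\varepsilon\le\sigma/24$;*

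*ii) for an absolute constant $C$,*

$$\int_0^{\sigma/24}\Big(\frac{w(\mu,\varepsilon)}{\sqrt\varepsilon}\Big)^2\frac{d\varepsilon}{\varepsilon}\le\frac C{\sigma^3}.$$

*In particular, $w(\mu,\varepsilon)=o(\sqrt\varepsilon)$ as $\varepsilon\to0$.*

**Remark 2.1** Assertion i) is a version of the known estimate of [1]; the new assertion is ii). Under (1.1), i) shows that $g$ is continuous. So is $x\mapsto\sigma(\mu_x)$, since the integrand defining $\sigma$ is bounded and Lipschitz uniformly in $e$. Therefore $\sigma_0=\min_x\sigma(\mu_x)>0$, and $g$ is Hölder of order $\beta/2$.

### 2.2 The functions which are conditional $L_1$-medians

We begin with functions whose values lie in a line. For a function $g$ on $[0,1]$ and an interval $I\subset[0,1]$, let $N(g,I,r)$ be the largest number of nonoverlapping intervals $[s,t]\subset I$ with $\|g(t)-g(s)\|\ge r$.

**Theorem 2.2** *Let $g:\mathcal C\to\mathbb R^d$ be continuous, with values in a line.*

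*i) If $\beta<1$, then $g$ is a $\beta$-median function if and only if it is Hölder of order $\beta/2$.*

*ii) If $p=1$, then $g$ is a $1$-median function if and only if, for some $C$ and all intervals $I\subset[0,1]$,*

$$\sum_{k\ge0}4^{-k}N(g,I,2^{-k})\le C|I|.\tag{2.1}$$

The sum in (2.1) is a discrete analogue of the integral, over the truncation level, of Łochowski's truncated variation [8]. Our main result is the following.

**Theorem 2.3** *Let $\omega$ be a modulus and $E\ne\{0\}$ a linear subspace of $\mathbb R^d$. Every $g:\mathcal C\to E$ with modulus $\omega$ is a $\beta$-median function if and only if the corresponding condition below holds:*

| | $\beta<1$ | $\beta=1$ |
|---|---|---|
| $\dim E=1$ | $\sup_n\eta_n<\infty$ | $\sum_n\eta_n^2<\infty$ |
| $\dim E\ge2$ | $\sum_n\eta_n^2<\infty$ | $\sum_n\eta_n<\infty$ |

For example, if $E=\mathbb R^d$ and $\omega(\theta)=\theta^{\beta/2}(\log1/\theta)^{-s}$ near $0$, the condition is $s>1/2$ for $\beta<1$, and $s>1$ for $\beta=1$.

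**Remark 2.2** Two effects explain the table. First, steering the median at a small scale requires mass near it. This mass adds transverse curvature to $\varphi_\mu$, which resists motion at all smaller scales. Second, steering at different scales moves mass in different places. When $\beta=1$, these transport costs add up.

**Corollary 2.1** *Let $D=2p/\beta$.*

*i) The range of every $\beta$-median function has zero $D$-dimensional Hausdorff measure.*

*ii) If $d<D$, the range of some $\beta$-median function contains a cube. If $d\ge D$, the range of some $\beta$-median function has Hausdorff dimension $D$.*

*Hence the range can have positive Lebesgue measure if and only if $\beta d<2p$.*

**Remark 2.3** The Hölder estimate cannot decide the critical case: for $p=\beta=1$ and $d=2$, Peano's curve is Hölder of order $1/2$.

**Remark 2.4** For $\dim E\ge2$, Theorem 2.3 characterizes moduli, and not individual functions. Nor have we determined the thresholds for the $l_q$-norms with $q>2$. Their Hessians vanish on the coordinate axes, which alters the first effect of Remark 2.2.

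## 3 Proofs

Let $u(y)=y/\|y\|$ for $y\neq0$. For a finite measure $\nu$, let

$$P(\nu,\alpha)=\int_{y\ne\alpha}u(y-\alpha)\,\nu(dy).$$

Taking directional derivatives of the convex function $\varphi_\nu$ gives the classical criterion (see [7]): for $\nu\ge0$, the point $\alpha$ minimizes $\varphi_\nu$ if and only if $\|P(\nu,\alpha)\|\le\nu(\{\alpha\})$.

We shall also use an elementary inequality. Let $e$ be a unit vector, and let $y,v\in\mathbb Re$ satisfy $\|v\|\le1$ and $\langle v,y\rangle=\|y\|$. Then, for $a\ne0$,

$$\|y-a\|-\|y\|+\langle v,a\rangle\ \ge\ \|y-a\|-|\langle e,y-a\rangle|\ \ge\ \frac{\operatorname{dist}(a,\mathbb Re)^2}{2(\|y\|+\|a\|)}.\tag{3.1}$$

### 3.1 Proof of Theorem 2.1

For $\rho>0$, put

$$\kappa(\rho)=\int\frac{\mu(dy)}{\rho+\|y-m(\mu)\|},\qquad \lambda(\rho)=-\rho\kappa'(\rho)=\int\frac{\rho\,\mu(dy)}{(\rho+\|y-m(\mu)\|)^2}.$$

The function $\kappa$ decreases, $\rho\lambda(\rho)$ is nondecreasing, and $\sigma\le\kappa(1)\le1$. Moreover, for $s>0$,

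$$\mu(B(m(\mu),3\rho))\le16\rho\lambda(\rho),\qquad \int_0^1\frac{\lambda(\rho)}{\kappa(\rho)^{1+s}}\frac{d\rho}\rho\le\frac1{s\sigma^{s}}.\tag{3.2}$$

The theorem follows from two lemmas, which are proved after it.

**Lemma 3.1** *If $\|a\|\le1$, then $\varphi_\mu(m(\mu)+a)-\varphi_\mu(m(\mu))\ge\sigma\|a\|^2/2$.*

**Lemma 3.2** *Let $0<\rho\le R\le1$, $\varepsilon=\sigma\rho^2/24$ and $v(\rho)=w(\mu,\varepsilon)/\rho$. Then $Z(\mu,\varepsilon)\subset B(m(\mu),\rho/2)$ and, for an absolute constant $C$,*

$$v(\rho)^2\le\frac1{\kappa(\rho)},\qquad v(\rho)\le\frac C{\kappa(\rho)}\Big(\frac{R\lambda(R)}\rho+\frac\rho R\Big).\tag{3.3}$$

**Proof of Theorem 2.1** Assertion i) is contained in Lemma 3.2. The integral in ii) equals $48\sigma^{-1}\int_0^1v(\rho)^2\,d\rho/\rho$. We distinguish three cases.

If $\lambda(\rho)\ge1$, take $R=\rho$. Multiplying the second bound in (3.3) by the square root of the first gives $v(\rho)^2\le C\lambda(\rho)\kappa(\rho)^{-3/2}$. By (3.2), these $\rho$ contribute at most $C\sigma^{-1/2}$.

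Suppose that $\lambda(\rho)<1$ and $\rho^2\le\lambda(1)$. The function $T(R)=R^2\lambda(R)$ satisfies $1\le RT'/T\le3$, and $T(\rho)<\rho^2\le T(1)$. So there is a unique $R\in]\rho,1]$ with $T(R)=\rho^2$. For this $R$, (3.3) gives $v(\rho)^2\le C\lambda(R)\kappa(R)^{-2}$. Since $2\,d\rho/\rho\le3\,dR/R$, these $\rho$ contribute at most $C/\sigma$.

If $\rho^2>\lambda(1)$, take $R=1$. Then $v(\rho)\le C\rho/\sigma$, and the contribution is at most $C/\sigma^2$.

This proves the inequality. The last statement follows because $w(\mu,\cdot)$ is nondecreasing. □

**Proof of Lemma 3.1** By translation, assume that $m(\mu)=0$. The criterion above allows us to define $u(0)$ so that $\|u(0)\|\le1$ and $\int u\,d\mu=0$. Let $e(y)=u(y)$ for $y\ne0$, and let $e(0)$ be a unit vector with $u(0)\in\mathbb Re(0)$. Put

$$\Pi(y)=I-e(y)e(y)^T,\qquad A(\rho)=\int\frac{\Pi(y)}{\rho+\|y\|}\,\mu(dy).$$

Integrating (3.1) with $v=u(y)$, we obtain

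$$\varphi_\mu(a)\ge\tfrac12\langle a,A(\rho)a\rangle\qquad(\|a\|\le\rho).\tag{3.4}$$

It remains to note that $A(1)\ge\sigma I$. □

**Proof of Lemma 3.2** We keep the same notation. Let $a\in\mathcal M(\nu)$ with $\pi(\mu,\nu)\le\varepsilon$. For $b$ on the segment $[0,a]$, convexity gives $\varphi_\nu(b)\le0$. If also $\|b\|\le1$, the function $\|y-b\|-\|y\|$ is 2-Lipschitz and bounded by 1, so that

$$\sigma\|b\|^2/2\le\varphi_\mu(b)\le3\varepsilon .$$

Thus $\|b\|\le\rho/2$ for every such $b$. It follows that $\|a\|\le\rho/2$ and $\varphi_\mu(a)\le3\varepsilon$.

The matrix $\kappa(\rho)I-A(\rho)$ is nonnegative with trace $\kappa(\rho)$. Hence all eigenvalues of $A(\rho)$, except possibly the smallest, are at least $\kappa(\rho)/2$. Let $\ell$ be an eigenline for the smallest one; it does not depend on $\nu$ or $a$. By (3.4),

$$\kappa(\rho)\operatorname{dist}(a,\ell)^2\le12\varepsilon\le\rho^2,$$

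which is the first bound.

For the second bound, we have for every $y$

$$\Big\|u(y)-u(y-a)-\frac{\Pi(y)a}{\rho+\|y\|}\Big\|\le\frac{C\rho^2}{(\rho+\|y\|)^2}.$$

This is trivial if $\|y\|\le\rho$. Otherwise it follows from Taylor's formula, since $Du(y)=\Pi(y)/\|y\|$ and $\|D^2u(y)\|\le C\|y\|^{-2}$. Integration gives

$$\|A(\rho)a\|\le\Big\|\int u(y-a)\,\mu(dy)\Big\|+C\rho\lambda(\rho).$$

Let $\chi(y)=\min(1,(\|y\|/R-1)_+)$. Since $a\in\mathcal M(\nu)$ and $\chi(a)=0$, the criterion yields

$$\Big\|\int\chi(y)u(y-a)\,\nu(dy)\Big\|\le\int(1-\chi)\,d\nu.$$

Both integrands are bounded by 1 and $C/R$-Lipschitz. We may therefore replace $\nu$ by $\mu$ at the cost of $C\varepsilon/R$, and obtain

$$\Big\|\int u(y-a)\,\mu(dy)\Big\|\le2\mu(B(0,2R))+C\varepsilon/R.$$

By (3.2) and $\rho\lambda(\rho)\le R\lambda(R)$, we conclude that

$$\tfrac12\kappa(\rho)\operatorname{dist}(a,\ell)\le\|A(\rho)a\|\le C\big(R\lambda(R)+\rho^2/R\big).\qquad\square$$

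### 3.2 Proof of Theorem 2.2

All our examples come from one construction, in which atoms are added to move the median from each approximation of $g$ to the next. We write $\Delta f=f(x)-f(x')$.

Let $E$ be a subspace with orthonormal basis $(e_i)$. Let $g$ and $g_n$ ($n\ge n_0$) map $\mathcal C$ to $E$, with $\|g_n-g\|\le r_n$, where $(r_n)$ is positive, decreasing and summable. Let $W>0$ and $4r_n\le R_n\le1/2$.

Take for $\nu_x^{n_0}$ the Gaussian law with mean $g_{n_0}(x)$ and covariance $I$. Then $P(\nu_x^{n_0},\alpha)=\Gamma(\alpha-g_{n_0}(x))$, where $\Gamma$ is smooth, has bounded derivatives and vanishes at $0$. For $n>n_0$, define

$$F_n(x)=-P(\nu_x^{n-1},g_n(x)),\qquad \nu_x^n=\nu_x^{n-1}+\sum_i\sum_\pm\Big(Wr_n\pm\tfrac12\langle F_n(x),e_i\rangle\Big)\delta_{g_n(x)\pm R_ne_i}.$$

By symmetry, $F_n(x)\in E$. The new atoms contribute exactly $F_n(x)$ to $P(\cdot,g_n(x))$. Hence

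$$P(\nu_x^n,g_n(x))=0,\qquad F_{n+1}(x)=P(\nu_x^n,g_n(x))-P(\nu_x^n,g_{n+1}(x)).\tag{3.5}$$

The next two lemmas are proved at the end of this section.

**Lemma 3.3** *If $\|F_n\|\le Wr_n$ for all $n>n_0$, there are $\mu_x\in\mathcal P_d^*$ with $m(\mu_x)=g(x)$ and*

$$\pi(\mu_x,\mu_{x'})\le C\Big(\|\Delta g_{n_0}\|+\sum_{n>n_0}\big(r_n\|\Delta g_n\|+R_n\|\Delta F_n\|\big)\Big).$$

When $(\eta_n)$ is bounded, we use its usual slowly varying envelope

$$\eta_n^*=\max_{j\ge0}2^{-\beta|j-n|/4}\eta_j.$$

It is bounded, and it is summable or square summable whenever $(\eta_n)$ is.

**Lemma 3.4** *Assume that $(\eta_n)$ is bounded, and square summable if $\beta=1$. Let $g:\mathcal C\to E$ satisfy $\|\Delta g\|\le\omega(|x-x'|)$, and put $r_n=2^{-n\beta/2}\eta_n^*$. Then $r_n/2\le r_{n+1}\le2^{-\beta/4}r_n$, and there are smooth $g_n:\mathcal C\to E$ with*

$$\|g_n-g\|\le r_n,\qquad \|Dg_n\|\le C_p2^nr_n,\qquad \sum_nr_n\|\Delta g_n\|\le C|x-x'|^\beta,$$

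*where $C_p$ depends only on $p$.*

**Proof of Theorem 2.2** After a translation, the line is $E=\mathbb Re$ with $\|e\|=1$.

*The construction on a line.* Suppose that $r_n\le2r_{n+1}$. Take $R_n=4r_n$, with $n_0$ large enough that $R_n\le1/2$. For $n_0<k\le n$, both $g_n(x)$ and $g_{n+1}(x)$ lie strictly between the two atoms of generation $k$. These atoms therefore cancel in (3.5), and

$$F_{n+1}=\Gamma(g_n-g_{n_0})-\Gamma(g_{n+1}-g_{n_0}).$$

Lemma 3.3 applies with $W=3\operatorname{Lip}\Gamma$. It gives a family with median $g$ and

$$\pi(\mu_x,\mu_{x'})\le C\sum_{n\ge n_0}r_n\|\Delta g_n\|.\tag{3.6}$$

Together with Lemma 3.4 and Remark 2.1, this proves i).

*Sufficiency in ii).* For each $k\ge0$, start at $t=0$ and stop each time $g$ has moved a distance $2^{-k}$ since the previous stop. Let $\mathcal J_k$ be the finite family of intervals between consecutive stops, $0$ being counted as a stop. Give each $J\in\mathcal J_k$ the weight $q_J=4^{-k}$. Applying (2.1) to connected components shows that the total weight of any finite subfamily of $\bigcup_k\mathcal J_k$ is at most $C$ times the measure of its union.

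We now use the equivalence of Carleson and sparse coefficients (Hänninen [4]). It states that if a countable family of Borel sets $J\subset\mathbb R$ with weights $q_J\ge0$ satisfies $\sum_{J\subset\Omega}q_J\le C|\Omega|$ for every union $\Omega$ of its members, then there are pairwise disjoint measurable sets $U_J\subset J$ with $q_J\le C|U_J|$.

Let $g_k$ agree with $g$ at the stops of order $k$. On each $J\in\mathcal J_k$, let it move with constant velocity during $U_J$ and stay still otherwise. After the last stop, keep it constant. Then $\|g_k-g\|\le r_k:=2^{1-k}$ and, almost everywhere,

$$\sum_kr_k\|g_k'\|\le2C\sum_J\mathbf 1_{U_J}\le2C.$$

By (3.6), $g$ is a $1$-median function.

*Necessity in ii).* Assume (1.1) with $\beta=1$. Identify $g$ with the real function $\langle g,e\rangle$, and let $A=1+\sup|g|$. Put

$$k(z,y)=\frac{z-\langle y,e\rangle}{\|ze-y\|}\quad(0\text{ if }y=ze),\qquad H_t(z)=\int k(z,y)\,\mu_t(dy).$$

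The kernel depends only on $\xi=z-\langle y,e\rangle$ and $b=\operatorname{dist}(y,E)$. For $b>0$, its derivatives in these variables have absolute values $b^2(\xi^2+b^2)^{-3/2}$ and $b|\xi|(\xi^2+b^2)^{-3/2}$. Each has integral 2 in $\xi$. So, for measurable $|\psi|\le1$, the continuous function $y\mapsto\int_{-A}^A\psi(z)k(z,y)\,dz$ is 4-Lipschitz and bounded by $2A$. Taking $\psi=\operatorname{sign}(H_t-H_s)$, we get

$$\int_{-A}^A|H_t-H_s|\,dz\le C|t-s|.$$

Define $Q_t(v)=-A+|\{z\in[-A,A]:H_t(z)<v\}|$. As for ordinary quantile functions, Fubini's theorem gives

$$\int|Q_t(v)-Q_s(v)|\,dv\le\int_{-A}^A|H_t-H_s|\,dz\le C|t-s|.\tag{3.7}$$

Now $H_t(z)$ is a subgradient of the convex function $z\mapsto\varphi_{\mu_t}(ze)$. By Lemma 3.1, it is negative for $z<g(t)$, and at least $\frac12\sigma_0\min(1,z-g(t))$ for $z>g(t)$. Consequently,

$$0\le Q_t(v)-g(t)\le2^{-k-1}\qquad\text{for }v\in\,]\sigma_02^{-k-3},\sigma_02^{-k-2}].$$

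Choose a finite increasing sequence in $I$ containing the endpoints of families which realize $N(g,I,2^{-k})$, for all $k\le K$. For $v$ in the $k$-th range above, the variation of $t\mapsto Q_t(v)$ along this sequence is at least $2^{-k-1}N(g,I,2^{-k})$. The ranges are disjoint, so summing (3.7) gives

$$\frac{\sigma_0}{16}\sum_{k\le K}4^{-k}N(g,I,2^{-k})\le C|I|.$$

Let $K\to\infty$. □

**Proof of Lemma 3.3** All weights are positive, and generation $n$ has mass $2Wr_n\dim E$. So $\nu_x^n$ converges in total variation to a measure $\nu_x$ whose mass does not depend on $x$. Let $\mu_x$ be its normalization. It has full support, and its atoms lie at distance at most $R_n+r_n<1$ from $g(x)$.

By (3.5), $g_n(x)$ minimizes $\varphi_{\nu_x^n}$. These functions converge locally uniformly to $\varphi_{\nu_x}$, whence $m(\mu_x)=g(x)$.

Let $f$ be 1-Lipschitz. On passing from $x$ to $x'$, its Gaussian integral changes by at most $\|\Delta g_{n_0}\|$. Generation $n$ is translated by $\Delta g_n$, and a mass at most $\|\Delta F_n\|/2$ is moved a distance $2R_n$ within each pair of atoms. This gives the bound, for $W_1$ as well as for $\pi$. □

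**Proof of Lemma 3.4** The inequalities for $r_n$ follow from $2^{-\beta/4}\le\eta^*_{n+1}/\eta^*_n\le2^{\beta/4}$. Extend $g$ to $\mathbb R^p$ by composing with the projection onto $\mathcal C$, and let $g_n$ be its standard mollification at radius $2^{-n}$. Since $\omega_n\le r_n$, the first two bounds hold. Moreover, with $\theta=|x-x'|$, we have $\|\Delta g_n\|\le\omega(\theta)\le C\theta^{\beta/2}$. Therefore

$$\sum_nr_n\|\Delta g_n\|\le C\theta\sum_{2^n\theta\le1}2^{n(1-\beta)}(\eta_n^*)^2+C\theta^{\beta/2}\sum_{2^n\theta>1}r_n\le C\theta^\beta.\qquad\square$$

### 3.3 Proof of Theorem 2.3

The counterexamples are lacunary series of Weierstrass type. Let $\zeta$ be a 1-periodic parametrization, at constant speed and with one turn per period, of the unit circle of a two-dimensional subspace of $\mathbb R^d$. Dyadic intervals are taken half open. We again postpone the proofs of two lemmas.

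**Lemma 3.5** *Let $(\eta_n)$ be bounded, with $\sum\eta_n^\tau=\infty$ for some $\tau\in\{1,2\}$. There is a set $S$ of integers, pairwise at least 2 apart, such that $\sum_{n\in S}\eta_n^\tau=\infty$ and $\omega_{n'}\le\omega_n/200$ for $n<n'$ in $S$, and such that*

$$G(t)=\sum_{n\in S}\omega_n\zeta(2^nt)$$

*has modulus $\omega$. Moreover, for each $n\in S$ and each dyadic interval $J$ of length $2^{-n}$, there is a point $z_J$ with*

$$\|G(t)-z_J-\omega_n\zeta(2^nt)\|\le\omega_n/20\qquad(t\in J).\tag{3.8}$$

For such an interval $J$ and $i=0,1,2$, put

$$r=\omega_n,\qquad s_i=\inf J+i|J|/3,\qquad a_i=G(s_i),\qquad b=(a_0+a_1+a_2)/3.$$

By (3.8), $\|a_i-b-r\zeta(i/3)\|\le r/10$. For every unit vector $e$ we have $\sum_i\langle\zeta(i/3),e\rangle^2\le3/2$, so one of the $\zeta(i/3)$ is at distance at least $1/\sqrt2$ from $\mathbb Re$. Hence

$$\|G(t)-b\|\le2r\quad(t\in J),\qquad \max_i\operatorname{dist}(a_i-b,\mathbb Re)\ge r/2.\tag{3.9}$$

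**Lemma 3.6** *If $\beta=\tau=1$ in Lemma 3.5, then $G$ is not a $1$-median function on $[0,1]$.*

**Proof of Theorem 2.3** *Sufficiency.* Multiplying $\omega$ by a constant, we may take $r_n$ and $g_n$ from Lemma 3.4. If $\dim E=1$, the result follows from (3.6).

Let $\dim E\ge2$. Put $\tau=2$ if $\beta<1$ and $\tau=1$ if $\beta=1$, and choose

$$R_n=r_n/(\eta_n^*)^\tau.$$

Then $R_n\to0$, because $\eta_n^*\ge c2^{-n\beta/4}$. Also $\delta:=\sum_{n>n_0}r_n/R_n$ tends to $0$ as $n_0\to\infty$. In particular $4r_n\le R_n\le1/2$ for $n\ge n_0$ if $n_0$ is large.

Let $L_n=2^nr_n$, a nondecreasing sequence. We prove by induction that, for suitable $W$ and $n_0$,

$$\|F_n\|\le Wr_n,\qquad\|DF_n\|\le WL_n\qquad(n>n_0).\tag{3.10}$$

In this step the constants depend only on $d$ and $p$. In formula (3.5) for $F_{n+1}$, the Gaussian contributes at most $Cr_{n+1}$, with derivative at most $CL_{n+1}$. An atom of generation $k\le n$ contributes

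$$q(x)\big[u(z+g_k-g_n)-u(z+g_k-g_{n+1})\big],\qquad z=\pm R_ke_i,$$

where $|q|\le2Wr_k$ and $\|Dq\|\le WL_k$ by the induction hypothesis.

Both arguments of $u$ lie in $B(z,R_k/2)$, on which $\|Du\|\le2/R_k$. So the bracket is at most $Cr_{n+1}/R_k$ in norm, and its derivative is at most $CL_{n+1}/R_k$. Since $L_kr_{n+1}\le r_kL_{n+1}$, summing over the atoms gives

$$\|F_{n+1}\|\le C_0(1+W\delta)r_{n+1},\qquad\|DF_{n+1}\|\le C_0(1+W\delta)L_{n+1}.$$

This includes the first step $n=n_0$, where there are no atoms. Taking $W=2C_0$, and then $n_0$ so large that $W\delta\le1$, proves (3.10).

With $\theta=|x-x'|$, we deduce that

$$\sum_nR_n\|\Delta F_n\|\le C\sum_n2^{-n\beta}(\eta_n^*)^{2-\tau}\min(1,2^n\theta)\le C\theta^\beta.$$

For $\beta<1$ the last step sums two geometric series. For $\beta=1$ it uses $\sum\eta_n^*<\infty$. Lemmas 3.3 and 3.4 now give (1.1).

*Necessity.* Fix a unit vector $e\in E$. If $(\eta_n)$ is unbounded, the function $\omega(x_1)e$ has modulus $\omega$ but is not Hölder of order $\beta/2$, so Remark 2.1 excludes it.

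Assume now that $(\eta_n)$ is bounded and that the relevant series diverges. We use Lemma 3.5, with $\zeta(0)=e$, and with $\zeta$ valued in $E$ if $\dim E\ge2$. Our examples depend only on $x_1$. By restriction to an edge of $\mathcal C$, we may suppose that $p=1$.

Let $\dim E=1$, $\beta=1$ and $g=\langle G,e\rangle e$. Applying (3.8) at the left endpoint and the midpoint of each $J$ gives $N(g,[0,1],\omega_n)\ge2^n$ for $n\in S$. The integers $k$ defined by $\omega_n/2<2^{-k}\le\omega_n$ are distinct, and nonnegative for large $n$. Each then contributes at least $\eta_n^2/4$ to the sum in (2.1). That sum is infinite, and Theorem 2.2 excludes $g$.

Let $\dim E\ge2$ and $\beta<1$. If $G$ satisfied (1.1), then (3.9) for $J=[0,2^{-n}[$ would give $w(\mu_0,L2^{-n\beta})\ge\omega_n/4$ for $n\in S$. The interval $[L2^{-n\beta},L2^{-(n-1)\beta}]$ would then contribute at least $c\eta_n^2$ to the integral in Theorem 2.1, for all large $n\in S$. This is impossible.

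The remaining case is Lemma 3.6. □

**Proof of Lemma 3.5** Call $j$ a peak if $\eta_j^*=\eta_j$. By the triangle inequality, an index attaining the maximum which defines $\eta_n^*$ is a peak. Hence $\sum_n\eta_n^\tau\le C\sum_{\text{peaks}}\eta_j^\tau$, and the last sum diverges. Two peaks $n<n'$ satisfy

$$\omega_{n'}\le2^{-\beta(n'-n)/4}\omega_n,\qquad 2^n\omega_n\le2^{-(n'-n)/4}\,2^{n'}\omega_{n'}.$$

Choose an integer $K$ with $2^{\beta K/4}\ge200$. Let $S$ consist of the peaks in a residue class modulo $K$ on which the sum still diverges. Along $S$, $\omega_n$ decreases and $2^n\omega_n$ increases by a factor at least 200 at each step.

Since $\zeta$ is 7-Lipschitz, for $\theta=|t-s|$ we have

$$\|G(t)-G(s)\|\le7\sum_{n\in S}\omega_n\min(1,2^n\theta)\le C\sup_n\omega_n\min(1,2^n\theta)\le C\omega(\theta).$$

The last inequality uses the monotonicity and the concavity of $\omega$.

Finally, let $z_J$ be the sum, at $\inf J$, of the terms of index less than $n$. This sum varies by at most $7\omega_n/199$ on $J$, and the terms of index greater than $n$ total at most $\omega_n/199$. This proves (3.8). □

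**Proof of Lemma 3.6** Assume that $G(t)=m(\mu_t)$ with $\pi(\mu_s,\mu_t)\le L|s-t|$. Let $\kappa_t,\lambda_t$ be the functions of Section 3.1 for $\mu_t$. Consider $n\in S$ so large that $r=\omega_n\le1$, and a dyadic interval $J$ of length $\theta=2^{-n}$. The constants below do not depend on $n$, $J$ or $t$.

*Step 1: choice of a radius.* Let $h_i(y)=\|y-a_i\|-\|y-b\|$. These functions are 2-Lipschitz and bounded by $2r$, and $\int h_i\,d\mu_{s_i}\le0$ because $a_i=m(\mu_{s_i})$. Sum (3.1), applied to $y-b$ and $a_i-b$, over $i$. The linear terms cancel, and (3.9) gives

$$cr^2\kappa_t(r)\le\sum_i\int h_i\,d\mu_t\qquad(t\in J).\tag{3.11}$$

The right side is at most $\sum_i\int h_i\,d(\mu_t-\mu_{s_i})\le C\theta$. Thus $K_J:=\inf_{t\in J}\kappa_t(r)$ satisfies $\sigma_0\le K_J\le C_1\theta/r^2$. Put

$$R=R_J=4\sqrt{C_1\theta/K_J}\ \ge4r.$$

From now on we keep only those $n\in S$ which are large enough that $R_J\le1$ for all $J$. If $J'\subset J$ belongs to a later generation, then $K_{J'}\ge K_J$ and $|J'|\le|J|/4$. So

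$$R_{J'}\le R_J/2.\tag{3.12}$$

For $s,t\in J$ we have $\|G(s)-G(t)\|\le R$, and therefore

$$\kappa_t(R)\le2\int\frac{\mu_t(dy)}{R+\|y-G(s)\|}\le2\kappa_s(r)+\frac{4L\theta}{R^2}.$$

Taking the infimum over $s$, we get

$$\kappa_t(R_J)\le CK_J\qquad(t\in J).\tag{3.13}$$

*Step 2: the transport costs add up.* Let $\chi(y)=\min(1,(\|y-b\|/R-1)_+)$, and set

$$f_{J,i}=\frac Rr\big(\chi h_i-2r(1-\chi)\big),\qquad \Phi_{J,i}(t)=\int f_{J,i}\,d\mu_t,\qquad V_J=\sum_i\int_J|\Phi_{J,i}'(t)|\,dt.$$

Each $\Phi_{J,i}$ is Lipschitz, and $|f_{J,i}|\le2R_J$. The function $f_{J,i}$ is constant on $B(b,R)$, and $\|\nabla h_i(y)\|\le4r/\|y-b\|$ outside this ball. Since $\|G(t)-b\|\le R/2$, it follows that for $t\in J$ and almost every $y$,

$$\|\nabla f_{J,i}(y)\|\le\frac{CR_J}{\|y-G(t)\|}\,\mathbf 1_{\{R_J\le2\|y-G(t)\|\}}.$$

Fix $t$. By (3.12), every finite sum $\sum\pm f_{J,i}$ over intervals containing $t$ is bounded by $C$ and $C$-Lipschitz. Its integral against $\mu_s$ is thus $CL$-Lipschitz in $s$. For almost every $t$, all the $\Phi_{J,i}$ are differentiable at $t$. Choosing the signs to be those of the derivatives gives

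$$\sum_{J\ni t}\sum_i|\Phi'_{J,i}(t)|\le CL.$$

Integrating in $t$, we obtain

$$\sum_JV_J<\infty,\tag{3.14}$$

where the sum runs over all the generations under consideration.

*Step 3: summation over the scales.* We have

$$\frac rRf_{J,i}\le h_i\le\frac rRf_{J,i}+4r(1-\chi).$$

The first inequality gives $\Phi_{J,i}(s_i)\le0$, so that $\sum_i\Phi_{J,i}(t)\le V_J$ on $J$. The second, combined with (3.11) and (3.2), then gives for $t\in J$

$$crK_J\le12\mu_t(B(b,2R))+\frac{V_J}R\le CR\lambda_t(R)+\frac{V_J}R.$$

Divide by $K_J\sqrt\theta$. Using the definition of $R_J$, (3.13) and $K_J\ge\sigma_0$, we find

$$\eta_n=\frac r{\sqrt\theta}\le C\frac{\lambda_t(R_J)}{\kappa_t(R_J)^{3/2}}+C\frac{V_J}{|J|}\qquad(t\in J).\tag{3.15}$$

The functions $\kappa_t$ and $\lambda_t$ vary by bounded factors on each $[R_J/2,R_J]$. By (3.12), these intervals do not overlap as $J$ runs over the intervals containing $t$. So (3.2) gives

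$$\sum_{J\ni t}\lambda_t(R_J)\kappa_t(R_J)^{-3/2}\le C\sigma_0^{-1/2}.$$

By (3.14), $\sum_{J\ni t}V_J/|J|$ is integrable in $t$, hence finite for some $t$. Summing (3.15) at this $t$ yields $\sum_{n\in S}\eta_n<\infty$, a contradiction. □

### 3.4 Proof of Corollary 2.1

i) Let $g$ satisfy (1.1), and fix $\delta\in]0,1[$. Let $\mathcal C_k$ be the set of $x\in\mathcal C$ such that, for every $\theta\le1/k$, the set $g(\mathcal C\cap B(x,\theta))$ lies within $\delta\theta^{\beta/2}$ of some line. By Theorem 2.1, the sets $\mathcal C_k$ increase to $\mathcal C$.

Cover $\mathcal C_k$ by $C\theta^{-p}$ balls of radius $\theta\le1/k$ centred in $\mathcal C_k$. By Remark 2.1, the image of each has diameter at most $C\theta^{\beta/2}$. It is therefore covered by $C/\delta$ balls of radius $2\delta\theta^{\beta/2}$. Letting $\theta\to0$ gives

$$\mathcal H^D(g(\mathcal C_k))\le C\delta^{D-1},$$

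with $C$ independent of $k$ and $\delta$. The regular outer measure $\mathcal H^D$ is continuous along increasing unions, so the same bound holds for $g(\mathcal C)$. Since $D\ge2$, it remains to let $\delta\to0$.

ii) Let $\alpha\in]\beta/2,1[$ and $0<D'\le d$, with $D'<p/\alpha$. We recall a standard coding argument (for Hölder maps onto cubes, see Shchepin [11]).

For a large integer $b$, the unit cube of $\mathbb R^p$ contains $k=\lceil b^{D'}\rceil$ subcubes of side $b^{-1/\alpha}$ at mutual distances at least $b^{-1/\alpha}$. Match them with $k$ of the $b^d$ grid cubes of side $1/b$ in $[0,1]^d$, and iterate. This defines an $\alpha$-Hölder map from a Cantor set onto a self-similar set of dimension $\log k/\log b\ge D'$, which is $[0,1]^d$ if $D'=d$. Rescale the Cantor set into the interior of any given subcube of $\mathcal C$. By McShane's extension theorem, applied to each coordinate, the map extends to an $\alpha$-Hölder function vanishing outside that subcube.

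If $d<D$, we can take $D'=d$, and Theorem 2.3 applies with $\omega(\theta)=\theta^\alpha$.

If $d\ge D$, take such functions $g_j$ on disjoint subcubes, with $\alpha_j\downarrow\beta/2$, $D_j'\uparrow D$ and Hölder constants $C_j$. The function $g=\sum_j\varepsilon_jg_j$ has modulus $\omega(\theta)=\sum_j\varepsilon_jC_j\theta^{\alpha_j}$. If the $\varepsilon_j>0$ decrease fast enough, then $\sum_n\eta_n<\infty$, and $g$ is a $\beta$-median function by Theorem 2.3. Its range has dimension at least $D$, and hence exactly $D$ by i). □
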